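\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mer}{M_{\mathrm{er}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Learning Near-Optimal Tomography Without Ground Truth or Symmetry Using a Compound Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned priors for linear inverse problems are usually trained on fully sampled images, which in many applications do not exist. General guarantees for learning from undersampled measurements alone require either an operator that changes between samples or a known symmetry of the image distribution. We show that compound Gaussian (CG) structure can replace both. Take any sensing matrix and append $J$ random tomographic or Fourier views, drawn once and then fixed. For every centered CG prior with scales at most one, two least-squares regressions on the measurements nearly recover the posterior mean, including its null-space component. With $J=\lceil\epsilon^{-3}\rceil$ views, the error per pixel is within $\epsilon$ of the Bayes risk for images perturbed by white noise of variance $\epsilon$. This number depends on neither the resolution nor the scale generator. The result extends to all mixtures of centered Gaussians with sparse covariances, even when the sparsity pattern is unknown and changes from image to image. A second estimator has a multiplicative guarantee, and so has no error floor. These results hold although the prior itself is not identifiable.
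\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{L}{inear} inverse problems such as compressive sensing (CS), X-ray computed tomography (CT), and magnetic resonance imaging (MRI) are solved by combining undersampled data with a prior, and the best priors are learned. Bora \textit{et al.}~\cite{bora} restrict the solution to the range of a generative network. Lyons, Raj, and Cheney~\cite{lrc} let the network produce only the scale variable of a compound Gaussian (CG) model. In CS and CT experiments they find that this depends much less on good training data, and they propose training the network to produce scale variables directly.

Scale variables, however, are never observed, and often the images are not observed either. What is plentiful is data from one instrument in one configuration. We ask whether such data suffice to reconstruct as well as an estimator that knows the true prior.

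For an unrestricted generative prior they do not, because the data say nothing about the null space of the operator~\cite{ei}. Three partial remedies are known; the first two are surveyed in~\cite{survey}.
\begin{itemize}
\item \emph{Varying operators.} If each training sample uses a fresh random operator, the prior or the conditional mean can be learned~\cite{ambientgan,millard,daras}. A fixed mask falls outside this theory~\cite{xu}.
\item \emph{Symmetry.} A known invariance of the images turns one operator into many~\cite{ei}. This can identify low-dimensional signal sets~\cite{sensing}, but CG priors typically have full dimension. The conditional mean is obtained in~\cite{es,elipps} under invariance and further conditions. In~\cite{es}, for example, the transformed operators compatible with the input rows must jointly have full rank.
\item \emph{Second moments.} A diagonal or sparse covariance can be identified through one operator~\cite{pal,dasarathy}. This gives the best linear estimator, which cannot adapt to the scale variable of the image at hand.
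\end{itemize}
B\"ock \textit{et al.}~\cite{bock} train CG generators on compressed data with good empirical results. Their analysis concerns sparsity promotion rather than reconstruction risk.

\subsection{Contributions}

We study an arbitrary matrix $A_0$ augmented by a few random views that stay fixed. Specifically, we:
\begin{enumerate}
\item Give two convex regressions that learn the posterior mean, at a small dither level, for every centered CG prior (Theorem~\ref{thm:main}). The number of views is independent of the image size and of the generator.
\item Extend this to every mixture of centered Gaussians with sparse covariances, a class with no usable symmetry. An unknown, image-dependent pattern costs a factor $O(\log n)$ in views (Theorem~\ref{thm:unknown}).
\item Give a second estimator whose risk is within a factor near one of a Bayes risk (Theorems~\ref{thm:erase} and~\ref{thm:exact}).
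\item Bound the number of training samples, show that the dependence on covariance sparsity is optimal, and show that the prior cannot be identified (Section~\ref{sec:imaging}).
\end{enumerate}
To our knowledge, these are the first guarantees of nonlinear Bayes-level risk for one fixed undersampled operator that assume neither an invariance nor a low-dimensional signal set.

Several ingredients are borrowed. Predicting held-out measurements comes from~\cite{yaman,n2i}. Trading a clean label for a derivative or for injected noise follows~\cite{stein,r2r}. Our second estimator is related to blind-spot training~\cite{n2s} and to the generalized sidelobe canceller~\cite{gsc}. Perturbing an observation to control posterior correlations appears in~\cite{montanari}, and selection by held-out random rows in~\cite{ward}. The new step is to separate an image from the sidelobes of its back-projection by how they respond to local perturbations of the data.

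\subsection{Preliminaries}

The measurements $y=(y_0,y_B)$ of a signal $c\in\R^n$ with $\E\norm{c}^2<\infty$ are
\begin{equation}
y_0=A_0c+\nu_0,\qquad y_B=Bc+\nu_B. \label{eq:model}
\end{equation}
The matrix $A_0\in\R^{m\times n}$, with columns $a_j$, is arbitrary. The matrix $B$ is drawn once, independently of the prior, and is then used for every training and test sample. The noise $\nu_0$ has any law and is independent of $B$ and of all signal variables. The noise $\nu_B$ is square integrable with $\E[\nu_B\mid B,c,\nu_0]=0$.

\subsubsection{Compound Gaussian Prior}
A centered CG vector~\cite{wsw,portilla} is
\begin{equation}
c=z\odot u,\qquad u\sim\N(0,\Gamma), \label{eq:cg}
\end{equation}
where the scale $z$ is independent of $u$. Unless stated otherwise $\Gamma=I$, as in the experiments of~\cite{lrc}. There $z=G(x)$ for a generator $G$. We allow any dependence among the entries of $z$.

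\subsubsection{Learning from One Operator}
A \emph{learner} receives $A_0$, $B$, and the law of $y$, and returns an estimator $\hat c$. It sees no images and does not know $G$. Section~\ref{sec:samples} replaces the law of $y$ by samples. We write $\E$ and $\norm{\cdot}_{L^2}$ with $B$ held fixed, and $\E_B$ for the average over $B$. The risk is $\Risk=\E_B\E\norm{\hat c-c}^2$.

\section{Back-Projection with Sidelobe Removal}

Let $R$ be a back-projection matrix for $B$, and define
\[
t=Ry_B,\qquad H=RB,\qquad \eta_i=H^Te_i-e_i .
\]
We call $\eta_i$ the \emph{sidelobes} of pixel $i$. Fix $s>0$, draw an independent dither $\xi\sim\N(0,sI_n)$, and let
\[
\tilde y=y_0+A_0\xi,\qquad \bar c=\E[c\mid\tilde y].
\]
The learner can simulate $\tilde y$. Regressing $t$ on $\tilde y$ gives $f=H\bar c$, that is,
\begin{equation}
f_i=\bar c_i+\psi_i,\qquad \psi_i=\langle\eta_i,\bar c\rangle. \label{eq:split}
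\end{equation}
With few views, $\psi_i$ can be far larger than $\bar c_i$. No linear filter on the image removes it, since $H$ has low rank. We instead filter $f_i$ \emph{as a function of the data}. For a square-integrable function $g$ of $\tilde y$, define
\begin{equation}
D_jg=s^{-1}\,\E[\xi_j\,g(\tilde y)\mid y_0]. \label{eq:D}
\end{equation}
For smooth $g$, this is the derivative along $a_j$ averaged over the dither. For vector-valued $g$, let $Dg$ be the matrix with $(i,j)$ entry $D_jg_i$.

We will show that $\psi_i$ hardly responds to perturbations near pixel $i$. In contrast, $\bar c_i$ is nearly orthogonal to every function with that property. Penalizing this response therefore fits $\psi_i$ alone. Algorithm~\ref{alg:main} does so with weights $w_{ij}\ge0$ satisfying $\sum_iw_{ij}\le1$ for each $j$.

\begin{algorithm}[h]
\caption{Back-Projection with Sidelobe Removal}\label{alg:main}
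\begin{algorithmic}[1]
\REQUIRE law of $y$, $A_0$, $R$, weights $w$, and $s,\lambda>0$
\STATE $f=\arg\min_f\ \E\norm{t-f(\tilde y)}^2$
\STATE $g=\arg\min_g\ \E\norm{t-g(\tilde y)}^2+\lambda\sum_{i,j}w_{ij}\,\E(D_jg_i)^2$
\ENSURE $\hat c=f(\tilde y)-g(\tilde y)$
\end{algorithmic}
\end{algorithm}

Both minimizations range over square-integrable functions and are strongly convex.

Our second estimator blocks directions instead of penalizing them. For $U\subset[n]$, let $P_U$ project onto the orthogonal complement of $\mathrm{span}\{a_j:j\in U\}$. For $1\le K<n$, define
\begin{equation}
\hat c_i=\frac1K\sum_{k=0}^{K-1}\ \avg_{U\not\ni i,\ |U|=k}\Big(\E[t_i\mid P_Uy_0]-\E[t_i\mid P_{U\cup\{i\}}y_0]\Big). \label{eq:block}
\end{equation}
This also depends only on the matrices and the law of $y$.

\section{Risk Bounds}

\subsection{Preliminaries}\label{sec:assume}

We compare with the following supervised quantities.
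\begin{enumerate}
\item $M(s)=\E\norm{c-\bar c}^2$ is the Bayes risk when white noise of variance $s$ is added to the image before scanning. Thus $M(0)$ is the Bayes risk of $A_0$.
\item $S=(M(s)-M(0))/s$ is the sensitivity of that risk.
\item $v_j(U)=\E(c_j-\E[c_j\mid P_Uy_0])^2$.
\item $\Mer(k)=\sum_j\avg_{U\not\ni j,\,|U|=k}v_j(U)$ is the Bayes risk when each coefficient is estimated after $k$ other random columns are blocked. Thus $\Mer(0)=M(0)$.
\end{enumerate}

Theorems~\ref{thm:main} and~\ref{thm:unknown} use the prior only through a Stein kernel~\cite{lnp}.

\begin{assumption}\label{as:prior}
There is a random matrix $\Sigma$, with $\E\norm{\Sigma}_F^2<\infty$, such that $\E[c\,\phi(c)]=\E[\Sigma\nabla\phi(c)]$ for every bounded $C^1$ function $\phi$ with bounded gradient.
\end{assumption}

Given weights, put $\kappa_i^2=\sum_j\E\Sigma_{ij}^2/w_{ij}$, with $0/0=0$, and $\kappa^2=\sum_i\kappa_i^2$. Gaussian integration by parts gives the following examples.
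\begin{itemize}
\item The CG prior has $\Sigma=\Diag(z)^2$. With $w=I$ we get $\kappa^2=\sum_i\E z_i^4$.
\item For general $\Gamma$, we have $\Sigma=\Diag(z)\Gamma\Diag(z)$. Let $\gamma=\max_j\sum_i|\Gamma_{ij}|$ and $w_{ij}=|\Gamma_{ij}|/\gamma$. Then $\kappa^2\le\gamma^2\sum_i\E z_i^4$.
\item A \emph{$\Delta$-sparse mixture} has $c\mid\Sigma\sim\N(0,\Sigma)$, where the random covariance $\Sigma$ has $\norm{\Sigma}\le1$ and at most $\Delta$ nonzero entries per row. Suppose these lie in a known symmetric pattern with at most $\Delta$ entries per row. Then $w=1/\Delta$ on the pattern gives $\kappa^2\le\Delta n$.
\end{itemize}
For a connected pattern, the only nontrivial linear symmetry shared by all such mixtures is $c\mapsto-c$, which yields no new operator.

\begin{assumption}\label{as:views}
$\E_B\langle\eta_i,v\rangle^2\le\alpha\norm{v}^2$ for all $i$ and all $v\in\R^n$.
\end{assumption}

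We say that $R$ has \emph{unit gain} if also $H_{ii}=1$ for all $i$. Lemma~\ref{lem:views} verifies both properties in two settings.
\begin{itemize}
\item \emph{Random views}, with $\alpha=1/J$. Let the pixels sit at points $x_j\in\mathbb Z^2$. Let the frequency domain be $[-\frac12,\frac12]^2$ or the DFT grid of the image, and partition it into cells. A view is obtained by drawing a uniform frequency and measuring $\omega\mapsto\sum_jc_je^{-2\pi\mathrm i x_j\cdot\omega}$ on its cell. This is a linear map of rank at most $n$, and $B$ stacks $J$ independent views. Single frequencies give Fourier CS, and horizontal lines give Cartesian MRI. Lines through the origin of the square give CT with band-limited pixels, by the Fourier slice theorem.
\item \emph{Gaussian rows}, with $\alpha=1/(J-2)$. Here $B$ has $J\ge3$ rows of i.i.d.\ centered Gaussian entries, and $c$ may be expressed in any orthonormal basis.
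\end{itemize}

\subsection{Main Guarantees}

Two propositions express the contrast between the terms of (\ref{eq:split}). All proofs are in the Appendix.

\begin{proposition}\label{prop:signal}
Under Assumption~\ref{as:prior}, every square-integrable function $g$ of $\tilde y$ satisfies $\E[\bar c_i\,g]=\E\sum_j\Sigma_{ij}D_jg$.
\end{proposition}

\begin{proposition}\label{prop:side}
We have $\E\norm{D\bar c}_F^2\le S$. Under Assumption~\ref{as:views}, it follows that $\E_B\sum_{i,j}w_{ij}\E(D_j\psi_i)^2\le\alpha S$.
\end{proposition}

Together they give the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prior} and~\ref{as:views} hold. For every $A_0$ and all $s,\lambda>0$, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\Risk-M(s)=\E_B\E\norm{\hat c-\bar c}^2\le\frac{\kappa^2}{2\lambda}+\frac{\lambda\alpha S}{2}. \label{eq:main}
\end{equation}
The infimum of the right side over $\lambda$ is $\kappa\sqrt{\alpha S}$.
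\end{theorem}

No property of $A_0$ is used, and neither a latent dimension nor a Lipschitz constant of $G$ appears. The excess risk is nonnegative for each $B$, so Markov's inequality turns (\ref{eq:main}) into a guarantee for most single draws of $B$.

The weights encode where correlations may occur. This knowledge can be dropped. For a matrix-valued function $X$ of $y_0$, let $\norm{X}_*=\E\sum_j\max_i|X_{ij}|$. Among square-integrable $\R^n$-valued functions of $\tilde y$, define the convex set
\[
\mathcal F=\{\phi:\ |\E\langle\phi,g\rangle|\le\gamma\norm{Dg}_*\ \text{for all } g\}.
\]

\begin{theorem}\label{thm:unknown}
Let $n\ge4$, and let Assumption~\ref{as:prior} hold with $\max_j\sum_i|\Sigma_{ij}|\le\gamma$ almost surely. Let $B$ consist of $\ell=\lceil\log_2n\rceil$ independent blocks, each satisfying Assumption~\ref{as:views}, with back-projections $t^{(1)},\dots,t^{(\ell)}$. Let $\hat X$ be the entrywise median of the matrices $D\,\E[t^{(l)}\mid\tilde y]$. Then $\norm{D\phi-\hat X}_*$ has a minimizer over $\phi\in\mathcal F$, and any minimizer $\hat c$ satisfies
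\[
\Risk\le M(s)+32\,\gamma\sqrt{\alpha nS}.
\]
\end{theorem}

These bounds are additive, which is a weakness when the Bayes risk is very small. The estimator (\ref{eq:block}) has a multiplicative bound. Its hypothesis holds for every CG prior with diagonal $\Gamma$.

\begin{theorem}\label{thm:erase}
Suppose $\E[c_i\mid(c_j)_{j\ne i}]=0$ for all $i$, and let Assumption~\ref{as:views} hold with unit gain. For every $A_0$, the estimator (\ref{eq:block}) satisfies
\[
\Risk\le\Mer(K)+\frac{\alpha n}{K}\big(\Mer(K)-M(0)\big)\le\Big(1+\frac{\alpha n}{K}\Big)\Mer(K).
\]
\end{theorem}

With Gaussian rows, the blocking can be removed from the benchmark as well.

\begin{theorem}\label{thm:exact}
Suppose $\E[c_i\mid(c_j)_{j\ne i}]=0$ for all $i$, and $\E\norm{c}^4\le\rho^4$. Let $\norm{A_0}\le1$, let $B$ have $J$ rows with i.i.d.\ $\N(0,1/n)$ entries, and let $(\nu_0,\nu_B)$ be independent $\N(0,\sigma^2I)$ noise with $\sigma>0$. Put $\Lambda=\log(3+2\rho^2/\sigma^2)$. There is an absolute constant $C$ such that, for $\epsilon\in(0,1]$ and $C\sqrt{n\Lambda/\epsilon^3}\le J\le n$, a learner attains
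\[
\Risk\le(1+\epsilon)M(0)+\epsilon\, n\sigma^2 .
\]
The learner applies (\ref{eq:block}) after moving some rows of $B$ into $A_0$.
\end{theorem}

\section{Imaging Results and Limits}\label{sec:imaging}

\subsection{Tomography and Fourier Imaging}

A CG prior with $z\in[0,1]^n$ is a $1$-sparse mixture with a known pattern.

\begin{corollary}\label{cor:views}
Let $c$ be a $\Delta$-sparse mixture, let $A_0$ be arbitrary, and let $B$ consist of $J$ random views.
\begin{enumerate}
\item[(a)] If the pattern is known and $J\ge\Delta/\epsilon^3$, then Algorithm~\ref{alg:main} with $s=\epsilon$ and $\lambda=\Delta/\epsilon$ has $\Risk\le M(\epsilon)+\epsilon n$.
\item[(b)] If the pattern is unknown, and possibly random, the learner of Theorem~\ref{thm:unknown} attains the same bound with $J=\lceil\log_2n\rceil\lceil1024\Delta/\epsilon^3\rceil$.
\item[(c)] Suppose the pattern is known, $\norm{A_0}\le1$, and $\nu_0\sim\N(0,\sigma^2I)$ with $\sigma>0$. For parameters that do not depend on the prior, Algorithm~\ref{alg:main} has
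\[
\Risk\le M(0)+\frac{3n}{\sigma}\Big(\frac{\Delta\sqrt m}{J}\Big)^{1/2}.
\]
\end{enumerate}
\end{corollary}

For CT, $A_0$ may be a Radon transform at equally spaced angles, as in~\cite{lrc}, or a limited-angle transform. If the scanner already uses independent random views, any $J$ of them serve as $B$. In (c) the benchmark has no dither, and for Fourier CS with fixed $\sigma$ and $\Delta$, a vanishing fraction of the frequencies suffices.

The dither in (a) costs little against any stable supervised method. Suppose such a method has risk $r$, and its output moves by at most $L\norm{\xi}$ when $\xi$ is added to the image. Then $\sqrt{M(\epsilon)}\le\sqrt r+L\sqrt{\epsilon n}$ by the triangle inequality.

\subsection{Finitely Many Training Measurements}\label{sec:samples}

\begin{proposition}\label{prop:finite}
In the setting of Theorem~\ref{thm:main}, suppose $\E t_i^4\le\tau^4$ and $\E\langle\eta_i,c\rangle^4\le\tau^4$ for all $i$ and $B$. Let $q$ be within total variation $\zeta$ of the law of $y$, and put $L=\tau\zeta^{-1/4}/2$. Run Algorithm~\ref{alg:main} under $q$, with the labels $t_i$ clipped to $[-L,L]$ and with $f_i,g_i$ constrained to take values in $[-L,L]$. Then
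\[
\Risk\le M(s)+\frac{\kappa^2}{\lambda}+\lambda\alpha S+18\,n\tau^2\Big(4+\frac\lambda s\Big)\sqrt\zeta .
\]
\end{proposition}

For example, let $z=G_\theta(x)$ for an unknown $\theta\in[-1,1]^W$, with $\E\norm{G_\theta(x)-G_{\theta'}(x)}^2\le L_G^2\norm{\theta-\theta'}_\infty^2$. Let all noise be $\N(0,\sigma^2I)$, and let $A$ stack $A_0$ and $B$. Using the same $(x,u)$ for both parameters shows that their measurement laws are within total variation $\norm{A}L_G\norm{\theta-\theta'}_\infty/\sigma$.

If a law is within $\zeta/6$ of one of $N$ given densities, the minimum-distance estimator selects one within $\zeta$, with probability $1-\delta$, from $O(\zeta^{-2}\log(N/\delta))$ samples~\cite{dl}. Applied to a grid of parameters, it produces $q$ from
\[
O\Big(\zeta^{-2}\Big[W\log\Big(2+\frac{\norm{A}L_G}{\sigma\zeta}\Big)+\log\frac1\delta\Big]\Big)
\]
measurement vectors. A scale generator fitted to measurements alone is therefore sufficient, even if its null-space predictions are wrong.

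\subsection{What Cannot Be Learned}

The number of appended rows must grow linearly with $\Delta$.

\begin{proposition}\label{prop:lower}
Let $\Delta$ be even and divide $n$. There are a matrix $A_0$ and a family of $\Delta$-sparse Gaussian priors, with a common known pattern, such that $M(s)\le ns$ for all $s\ge0$ in the absence of noise. For any law of $B$ on $J\times n$ matrices and any learner, some prior in the family has
\[
\Risk\ge\frac n4\Big(1-\frac{2J}{\Delta}\Big).
\]
\end{proposition}

On this family, Theorem~\ref{thm:main} with Gaussian rows gives $\Risk\le ns+n\sqrt{\Delta/(J-2)}$ for every $s>0$. Hence learning fails for $J\le\Delta/4$ and succeeds for $J\gg\Delta$. When $\Delta=n$, the family consists of ordinary linear generative priors, and order $n$ appended rows are necessary. For a generative scale prior, a constant number suffices.

Finally, the theorems cannot be obtained by identifying the prior, and some loss is unavoidable.

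\begin{proposition}\label{prop:nonid}
Let $A$ have fewer than $n$ rows and no zero column, and let the noise be $\N(0,\sigma^2I)$ with $\sigma\ge0$. There are two CG priors, with all $z_i^2\in[1,2]$, that have the same measurement law and different posterior means.
\end{proposition}

\section{Conclusion and Future Work}

Placing a generative model on the scale of a signal changes what can be learned from measurements. Arbitrarily complicated dependence among the scales can be exploited from one fixed operator, at the cost of a few random views. The same is false for a generative model of the signal itself.

Our guarantees are statistical. The regressions are convex over function spaces, but we do not claim that they can be solved in polynomial time, and we have not tested them numerically. We also do not know whether equally spaced CT angles suffice with no random views, or whether the dependence on $\epsilon$ is optimal.

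\section{Appendix}

\subsection{Preliminary Tools}

\begin{lemma}\label{lem:views}
Random views and Gaussian rows admit unit-gain back-projections with the values of $\alpha$ stated in Section~\ref{sec:assume}.
\end{lemma}
\begin{proof}
For one view, generated by the uniform frequency $\omega$, let
\[
Q_{ij}=\E\big[\cos\big(2\pi(x_i-x_j)\cdot\omega\big)\,\big|\,\text{the cell of }\omega\big].
\]
Then $Qc$ is a linear function of the view; for CT it is the ramp-filtered back-projection. Also $Q\succeq0$, $Q_{ii}=1$, and $Q$ has mean $I$. By the Cauchy--Schwarz inequality, $(e_i^TQv)^2\le v^TQv$, so $e_i^TQv$ has mean $v_i$ and variance at most $\norm{v}^2$. Let $H$ be the average of the $J$ independent copies of $Q$.

For Gaussian rows, let $b_j$ be the columns of $B$ and take $H_{ij}=b_i^Tb_j/\norm{b_i}^2$. We may scale the entries to unit variance. Given $b_i$, the variable $\langle\eta_i,v\rangle$ is centered with variance at most $\norm{v}^2/\norm{b_i}^2$. The mean of $\norm{b_i}^{-2}$ is $1/(J-2)$.
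\end{proof}

\begin{lemma}\label{lem:filter}
Let $\En$ be a bounded, symmetric, nonnegative bilinear form on a real Hilbert space, and write $\En(h)=\En(h,h)$. Let $f=\phi+\psi$, where
\[
|\langle\phi,h\rangle|\le k\sqrt{\En(h)}+\beta\norm{h}\quad\text{for all }h.
\]
Let $g$ minimize $\norm{f-g}^2+\lambda\En(g)$ over a closed convex set containing $\psi$. Then
\[
\norm{f-g-\phi}\le\frac{k+\lambda\sqrt{\En(\psi)}}{2\sqrt\lambda}+\beta .
\]
\end{lemma}
\begin{proof}
Let $r=\psi-g=f-g-\phi$. Optimality of $g$ in the direction of $\psi$ gives $\langle\phi+r,r\rangle\le\lambda\En(\psi-r,r)$. Hence
\[
\norm{r}^2\le\big(k+\lambda\sqrt{\En(\psi)}\big)\sqrt{\En(r)}-\lambda\En(r)+\beta\norm{r}
\le\frac{\big(k+\lambda\sqrt{\En(\psi)}\big)^2}{4\lambda}+\beta\norm{r}.
\]
Solving for $\norm{r}$ gives the claim.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:signal} and~\ref{prop:side}}

Given $y_0$, the variables $\xi_j/\sqrt s$ are centered and orthonormal. Bessel's inequality gives
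\begin{equation}
s\sum_j(D_jg)^2\le\Var\big(g(\tilde y)\mid y_0\big). \label{eq:bessel}
\end{equation}
In particular, $D$ is bounded on $L^2$.

For Proposition~\ref{prop:signal}, first let $g$ be bounded and $C^1$ with bounded gradient. Apply Assumption~\ref{as:prior} conditionally on $(\nu_0,\xi)$, and then integrate by parts in $\xi$:
\[
\E[\bar c_ig]=\E[c_ig(\tilde y)]=\E\sum_j\Sigma_{ij}\,a_j^T\nabla g(\tilde y)=\frac1s\E\sum_j\Sigma_{ij}\,\xi_jg(\tilde y)=\E\sum_j\Sigma_{ij}D_jg .
\]
The last step uses that $\xi$ is independent of $(\Sigma,y_0)$. Both ends are continuous in $g\in L^2$, and such smooth functions are dense. This proves Proposition~\ref{prop:signal}.

For Proposition~\ref{prop:side}, apply (\ref{eq:bessel}) to each coordinate of $\bar c$. A conditional mean is the best predictor from $y_0$, so
\[
s\,\E\norm{D\bar c}_F^2\le\E\norm{\bar c-\E[c\mid y_0]}^2=M(s)-M(0).
\]
The equality holds because $c-\E[c\mid y_0]$ is orthogonal to all functions of $(y_0,\xi)$. Next, $D_j\psi_i=\langle\eta_i,D_j\bar c\rangle$, and $D_j\bar c$ does not depend on $B$. Assumption~\ref{as:views} and $\sum_iw_{ij}\le1$ therefore give
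\[
\E_B\sum_{i,j}w_{ij}\E(D_j\psi_i)^2\le\alpha\sum_j\E\norm{D_j\bar c}^2\le\alpha S .
\]
\qed

\subsection{Sidelobe Removal (Proof of Theorem~\ref{thm:main})}

We may assume $\kappa<\infty$. Fix $B$. Since $\nu_B$ is conditionally centered, $f=H\bar c$. The second regression separates over $i$, and $g_i$ minimizes $\norm{f_i-g_i}_{L^2}^2+\lambda\En_i(g_i)$, where
\[
\En_i(h)=\sum_jw_{ij}\E(D_jh)^2 .
\]
Proposition~\ref{prop:signal} and the Cauchy--Schwarz inequality give $|\E[\bar c_ih]|\le\kappa_i\sqrt{\En_i(h)}$. Lemma~\ref{lem:filter}, applied to (\ref{eq:split}) with $\beta=0$, yields
\begin{equation}
\norm{\hat c_i-\bar c_i}_{L^2}\le\delta_i:=\frac{\kappa_i+\lambda\sqrt{\En_i(\psi_i)}}{2\sqrt\lambda}. \label{eq:delta}
\end{equation}
Now $\delta_i^2\le\kappa_i^2/(2\lambda)+\lambda\En_i(\psi_i)/2$. By Proposition~\ref{prop:side}, $\E_B\sum_i\delta_i^2$ is at most the right side of (\ref{eq:main}). The equality in (\ref{eq:main}) holds because $\hat c$ is a function of $\tilde y$. \qed

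\subsection{Unknown Patterns (Proof of Theorem~\ref{thm:unknown})}

By Proposition~\ref{prop:signal}, $|\E\langle\bar c,g\rangle|=|\E\sum_{i,j}\Sigma_{ij}D_jg_i|\le\gamma\norm{Dg}_*$, so $\bar c\in\mathcal F$. By (\ref{eq:bessel}), $\norm{Dg}_*\le\sqrt{n/s}\,\norm{g}_{L^2}$. Thus $\mathcal F$ is closed, convex, and bounded, and the objective is convex and continuous. A minimizer therefore exists.

Test both $\hat c\in\mathcal F$ and $\bar c\in\mathcal F$ against $g=\hat c-\bar c$. Minimality of $\hat c$ then gives
\begin{equation}
\E\norm{\hat c-\bar c}^2\le2\gamma\norm{D\hat c-D\bar c}_*\le4\gamma\norm{\hat X-D\bar c}_* . \label{eq:median}
\end{equation}
Fix $y_0$ and $j$, and let $v=D_j\bar c$. Entry $(i,j)$ of $\hat X-D\bar c$ is the median of the $\ell$ independent variables $\langle\eta_i^{(l)},v\rangle$. For $x\ge1$, each exceeds $x\sqrt\alpha\norm{v}$ in modulus with probability at most $x^{-2}$. The median does so only if at least half of them do, which has probability at most $(2/x)^\ell$. Hence
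\[
\E_B\max_i|(\hat X-D\bar c)_{ij}|\le\sqrt\alpha\norm{v}\int_0^\infty\min\{1,n(2/x)^\ell\}\,dx=\frac{2\ell\, n^{1/\ell}}{\ell-1}\sqrt\alpha\norm{v}\le8\sqrt\alpha\norm{v}.
\]
By Proposition~\ref{prop:side}, $\sum_j\E\norm{D_j\bar c}\le\sqrt{nS}$. Substitute into (\ref{eq:median}) and add $M(s)$. \qed

\subsection{Blocking (Proof of Theorem~\ref{thm:erase})}

Let $c^U=\E[c\mid P_Uy_0]$. Since $P_Uy_0$ is a function of $(c_{U^c},\nu_0)$, the hypothesis gives $c^U_j=0$ for $j\in U$. Fix $i\notin U$ and put $d=c^U-c^{U\cup\{i\}}$. Then $d_i=c_i^U$, and $d_j=0$ for $j\in U$. The two observations are nested, so $\E d_j^2=v_j(U\cup\{i\})-v_j(U)$.

The term of (\ref{eq:block}) indexed by $U$ equals $c_i^U+\langle\eta_i,d\rangle$, which is a function of $P_Uy_0$. Its mean squared error is therefore $v_i(U)+\E\langle\eta_i,d\rangle^2$. By unit gain, $\eta_i$ vanishes at $i$. After averaging over $B$, this error is at most
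\[
v_i(U)+\alpha\sum_{j\notin U\cup\{i\}}\big(v_j(U\cup\{i\})-v_j(U)\big).
\]
Average over $U$ with $|U|=k$ and sum over $i$. For a uniform admissible triple $(i,U,j)$, given $j$, the sets $U$ and $U\cup\{i\}$ are uniform subsets of $[n]\setminus\{j\}$ of sizes $k$ and $k+1$. The total is thus
\[
\Mer(k)+\alpha(n-k-1)\big(\Mer(k+1)-\Mer(k)\big).
\]
The function $\Mer$ is nondecreasing. Bound $n-k-1$ by $n$ and average over $k<K$, so that the increments telescope. Convexity of the squared error completes the proof. \qed

\subsection{The Exact Benchmark (Proof of Theorem~\ref{thm:exact})}

Set
\[
\delta=\epsilon/30,\qquad K=\lceil\sqrt{\delta n/\Lambda}\rceil,\qquad r=\lceil K\Lambda/\delta\rceil,\qquad p=\lceil r/\delta\rceil .
\]
For $C$ large, the hypothesis on $J$ gives $\delta n\ge\Lambda\ge1$, $K\le n/2$, and $J\ge K+p+n/(K\delta)+2$. Move $K+p$ rows of $B$, denoted $B'$, into the base matrix. The remaining rows have $\alpha\le K\delta/n$. Theorem~\ref{thm:erase} gives $\Risk\le(1+\delta)\E_{B'}\Mer(K)$, where $\Mer$ now refers to the enlarged base. We bound it by exhibiting an estimator that uses only blocked data.

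Fix $U$ with $|U|=K$. Write $y_0=y^\perp+x$, where $x$ lies in $V=\mathrm{span}\{a_j:j\in U\}$ and $y^\perp\perp V$. The blocked data determine $y^\perp$. They also determine the part of the measurements from $B'$ that is orthogonal to the columns of $B'$ indexed by $U$. After rescaling, this part is
\[
w=\tilde Bc_{U^c}+\sqrt n\,\sigma\tilde\nu\in\R^p,
\]
where $\tilde B$ and $\tilde\nu$ have independent standard Gaussian entries and are independent of $(c,y_0)$.

Let $T=2\rho^2/\sigma$. For $x'\in V$, let $\phi(x')$ be $\E[c_{U^c}\mid y_0=y^\perp+x']$, projected onto the ball of radius $T$. Given $(c,y^\perp)$, the law $\mu$ of $x$ is Gaussian on $V$ with covariance $\sigma^2I$, and its mean has norm at most $\norm{c}$. In orthonormal coordinates on $V$, let $\pi$ be the measure whose density is the supremum of such Gaussian densities over means in $[-T,T]^{\dim V}$. Then $\pi(V)\le(1+T/\sigma)^K\le e^{K\Lambda}$, and $\mu\le\pi$ whenever $\norm{c}\le T$.

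Condition on $(c,y^\perp)$ with $\norm{c}\le T$, and define
\[
h(x')=\norm{c_{U^c}-\phi(x')}^2+n\sigma^2,\qquad \hat h(x')=\frac1p\norm{w-\tilde B\phi(x')}^2=h(x')\chi(x').
\]
Each $\chi(x')$ has the law of $\chi^2_p/p$. Draw $\hat x$ with law proportional to $\hat h^{-r}\pi$ and output $\phi(\hat x)$. This uses only blocked data. Put $Z=\int\chi^{-r}d\pi$. Two applications of Jensen's inequality, together with $\mu\le\pi$, give
\[
\E_{\hat x}h(\hat x)\le\big(\E_{\hat x}h(\hat x)^r\big)^{1/r}=\Big(\frac{Z}{\int\hat h^{-r}d\pi}\Big)^{1/r}\le Z^{1/r}\int h\chi\,d\mu .
\]
We have $\E\chi^{-r}=p^r/\prod_{l=1}^r(p-2l)\le(p/(p-2r))^r$ and $\E\chi^2=1+2/p$. Since $r\ge2$, the Cauchy--Schwarz and Jensen inequalities give, for each $x'$,
\[
\E\big[Z^{1/r}\chi(x')\big]\le(\E Z)^{1/r}\sqrt{1+2/p}\le e^{K\Lambda/r}\,\frac{p+1}{p-2r}\le1+5\delta .
\]

On $\{\norm{c}\le T\}$, projecting onto the ball does not increase the error. The complementary event contributes at most $4\E[\norm{c}^2;\norm{c}>T]\le4\rho^4/T^2=\sigma^2$. Hence
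\[
\E_{B'}\sum_{j\notin U}v_j(U)\le(1+5\delta)\,\E\norm{c_{U^c}-\E[c_{U^c}\mid y_0]}^2+(5\delta n+1)\sigma^2 .
\]
Averaging over $U$ and multiplying by $n/(n-K)\le2$ gives
\[
\E_{B'}\Mer(K)\le(1+5\delta)M(0)+12\delta n\sigma^2 .
\]
Multiplying by $1+\delta$ proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:views}}

Since $\norm{\Sigma}\le1$, we have $M(s)\le n$ and $S\le n/s$. Part (a) is (\ref{eq:main}) with $\kappa^2\le\Delta n$ and $\alpha=1/J$. For (b), each column of $\Sigma$ has at most $\Delta$ nonzero entries and norm at most one. Theorem~\ref{thm:unknown} therefore applies with $\gamma=\sqrt\Delta$ and $s=\epsilon$.

For (c), note that $sA_0A_0^T\preceq sI$, so $M(s)$ is at most the Bayes risk at noise variance $\sigma^2+s$. Bound that risk by using the estimator that is optimal at variance $\sigma^2$. At variance $\sigma^2$, its squared error has second moment at most $16\E\norm{c}^4\le48n^2$. The $\chi^2$-divergence between the two joint laws of $(c,y_0)$ is
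\[
(1-s^2/\sigma^4)^{-m/2}-1\le ms^2/\sigma^4
\]
for small $s$. The Cauchy--Schwarz inequality gives $S\le\bar S:=7n\sqrt m/\sigma^2$. With $\lambda=\sqrt{J\Delta n/\bar S}$, (\ref{eq:main}) yields
\[
\Risk\le M(0)+s\bar S+\sqrt{\Delta n\bar S/J}.
\]
Take $s$ small and use $\sqrt7<3$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Fix $B$ and $i$. Write $[\cdot]$ for clipping to $[-L,L]$, and put $\Theta=4+\lambda/s$. Let $f^q,g^q$ be the $i$th coordinates of the constrained solutions under $q$, and let $f^\circ,g^\circ$ be those under the true law. All norms are in $L^2$ of the true law.

By (\ref{eq:bessel}), each objective is the expectation of a function of $y$ with values in $[0,\Theta L^2]$. A minimizer under $q$ is therefore within $2\Theta L^2\zeta$ of optimal under the true law. Strong convexity gives
\[
\norm{f^q-f^\circ}+\norm{g^q-g^\circ}\le2L\sqrt{2\Theta\zeta}.
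\]

Since $|x-[x]|\le x^2/(4L)$, clipping changes each of $t_i$ and $\psi_i$ by at most $\tau^2/(4L)$ in norm. Hence $f^\circ=(\bar c_i+e)+[\psi_i]$ with $\norm{e}\le\beta:=\tau^2/(2L)$. By (\ref{eq:bessel}), also $\sqrt{\En_i([\psi_i])}\le\sqrt{\En_i(\psi_i)}+\beta/\sqrt s$. With $\delta_i$ from (\ref{eq:delta}), Lemma~\ref{lem:filter} gives
\[
\norm{f^\circ-g^\circ-\bar c_i}\le\delta_i+\big(2+\tfrac12\sqrt{\lambda/s}\big)\beta\le\delta_i+\tfrac32\sqrt\Theta\,\beta .
\]
By the choice of $L$, we obtain $\norm{f^q-g^q-\bar c_i}\le\delta_i+3\tau\sqrt\Theta\,\zeta^{1/4}$. Square, sum over $i$, and average over $B$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Split the coordinates into blocks of size $\Delta$. In block $l$, let the signal be $(u_l,O_lu_l)/\sqrt2$, where the $u_l\sim\N(0,I_{\Delta/2})$ are independent and the $O_l$ are orthogonal matrices. Let $A_0$ read the first half of each block. Applying $O_l$ to the observed half shows that $M(s)\le ns$.

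Draw the $O_l$ independently from Haar measure and fix $B$. Let $B_l$ be the columns of $B$ that act on the second half of block $l$. Let $\Pi_l$ project onto the row space of $B_l$, which has dimension at most $J$.

Replacing every $O_l$ by $(2\Pi_l-I)O_l$ preserves Haar measure. It leaves $y$ unchanged for every value of $(u_l)$, so it changes neither the law of $y$ nor the learner's output. It reverses the sign of each $(I-\Pi_l)O_lu_l$. The average risk is therefore at least
\[
\frac12\sum_l\E\norm{(I-\Pi_l)O_lu_l}^2\ge\frac{n}{2\Delta}\Big(\frac\Delta2-J\Big).
\]
After averaging over $B$, some choice of $(O_l)$ has at least this risk. \qed

\subsection{Proof of Proposition~\ref{prop:nonid}}

Let $a_j$ be the columns of $A$, and put $q_j(\omega)=\frac12(a_j^T\omega)^2$. These are $n$ polynomials in fewer than $n$ variables, so $F(q(\omega))\equiv0$ for some nonzero real polynomial $F$. Choose $F$ of least degree. Then $F(0)=0$, and $(\partial_iF)(q(\omega))\not\equiv0$ for some $i$.

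Let $b\ge0$ be a nonzero smooth function with compact support in $(1,2)^n$, and let $\tilde b>0$ be its Laplace transform. The function $F(\partial)b$ has Laplace transform $F\tilde b$, so its integral is zero. For small $\epsilon>0$, the functions $1\pm\epsilon F(\partial)b$ are therefore probability densities for $\theta=z\odot z$ on $[1,2]^n$.

The characteristic function of $Ac$ is $\E e^{-\langle\theta,q(\omega)\rangle}$, which is the same for both priors. On the other hand,
\[
\E\big[c_i\,e^{\mathrm i\omega^TAc}\big]=\mathrm i\,(a_i^T\omega)\,\E\big[\theta_i\,e^{-\langle\theta,q(\omega)\rangle}\big].
\]
The two values of this expression differ by $-2\mathrm i\epsilon\,(a_i^T\omega)(\partial_iF)(q(\omega))\,\tilde b(q(\omega))$, which is not identically zero. Gaussian noise multiplies both transforms by a nonvanishing factor. The measurement laws thus agree, while the posterior means of $c_i$ differ. \qed

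\end{document}
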